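# THE FIRST MINIMUM OF THE BLOCK REPLACEMENT COST AND ITS ESTIMATION

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The long-run cost of block replacement can have several local minima even when the failure rate is increasing. For such lifetimes with bounded density, the first minimum is shown to cost at most $1+\theta$ times the optimum, where $\theta<1$ is the ratio of planned to unplanned replacement cost. The factor is sharp. Under a curvature condition on the failure rate, and for all Weibull, gamma and truncated normal laws with strictly increasing failure rate, the first minimum is the unique optimum whenever planned replacement pays at all. A stochastic approximation algorithm attains both guarantees with no prior bounds on the optimal interval. Under increasing failure rate alone, no procedure with convergent block lengths can guarantee, with probability one, a factor below $1+\theta(1-\theta)^2/30$.

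## 0. NOTATION

Primes indicate derivatives, $*$ is convolution on $[0,\infty)$, and $\|\cdot\|$ is the supremum norm. The letter $K$ stands for a positive constant that may change from line to line. The infimum of the empty set is $\infty$. We write $I[\ ]$ for an indicator and $\xrightarrow{D}$ for convergence in distribution.

## 1. INTRODUCTION

Let parts have independent lifetimes with distribution $F$, density $f$, survival function $S=1-F$, failure rate $r=f/S$ and mean $\mu$. Write $H$ for the renewal function and $h$ for the renewal density. A block replacement policy (BRP) renews the part at each failure, at cost $C_1$, and at the times $t,2t,\dots$, at cost $C_2$. Put $\theta=C_2/C_1\in(0,1)$. The long-run cost per unit time and its derivative are

$$B(t)=\frac{C_1H(t)+C_2}{t},\qquad B'(t)=\frac{D(t)}{t^2},\qquad D(t)=C_1[th(t)-H(t)]-C_2 .$$

Set $B(0)=\infty$, $B(\infty)=C_1/\mu$ and $B_*=\inf B$. Planned replacement pays exactly when $B_*<C_1/\mu$.

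Crowell and Sen estimate the minimizer $\phi^*$ of $B$ by stochastic approximation. They assume that $F$ has increasing failure rate (IFR). They also assume that an interval containing $\phi^*$ is known on which $D$ changes sign only at $\phi^*$. For age replacement, treated by Frees (1983), IFR already makes the analogue of $D$ monotone (Barlow and Proschan, 1965). For block replacement it does not. If $F$ is uniform on $(1,1+\epsilon)$ with $\epsilon$ small, then $B(1)=C_2$, while a second local minimum near $2$ costs about $(C_1+C_2)/2$. This report asks what can be guaranteed when the second assumption is dropped.

A related gap appears when $F$ is known. The marginal cost analysis of Berg (1980) compares $C_1h$ with $B$; see also Aven and Dekker (1997). Frenk, Dekker and Kleijn (1997) justify it for unimodal marginal cost, which here means unimodal $h$. But for the gamma law of shape 3 one already has

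$$h(t)=\tfrac13-\tfrac23e^{-3t/2}\sin\left(\tfrac{\sqrt3}{2}t+\tfrac{\pi}{6}\right),$$

which oscillates forever. Hanscom and Cléroux (1975) studied optimal intervals numerically. We have not located a proof, for the standard lifetime families, that the first minimum is the right one. More recently, Ganesaraman and Kulkarni (2026) have studied the regret of learning the best of finitely many intervals. Our concern is with a continuum of intervals and with block lengths that converge, as those of Crowell and Sen do.

Section 2 bounds the cost of the first minimum and gives conditions on $r$ under which it is optimal, provided planned replacement pays. Section 3 modifies the recursion of Crowell and Sen so that it cannot settle beyond the first minimum. Section 4 shows that, under IFR alone, a relative loss of order $\theta$ as $\theta\to0$ is unavoidable in any almost sure guarantee for convergent block lengths.

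## 2. THE COST OF THE FIRST MINIMUM

Define the first minimum of $B$ by

$$\psi=\sup\{t: B \text{ is nonincreasing on } (0,t]\}\le\infty .$$

Also let $Z(t)=H(t)-t/\mu$ and $t_1=\inf\{t:h(t)\ge 1/\mu\}$. Two assumptions are used in this section.

**A1:** $F(0)=0$, $f$ is bounded, and $r$ is nondecreasing. We take $r$ right continuous, with $r=\infty$ and $f=0$ wherever $S=0$.

**A2:** $S>0$ everywhere and $r$ is continuous on $[0,\infty)$. On $(0,\infty)$, $r$ has three continuous derivatives, $r'>0$, and the function $\kappa=(\log r')''/r'$ satisfies either

(a) $\kappa\le2$, or

(b) $\kappa$ is nonincreasing.

Let $N$ be a renewal process for $F$, and let $Y_t$ be the age of the part in use at time $t$. The law of $Y_t$ has mass $S(t)$ at $t$ and density $S(y)h(t-y)$ on $(0,t)$. Since $h=f+f*h$, A1 gives

$$F=S*h,\qquad h(t)=E\,r(Y_t)\le r(t). \tag{2.1}$$

Moreover $h$ is bounded. Indeed $h=f+f*f+f*f*h$, where $f*f(t)\le2\|f\|S(t/2)$, $H(t+1)-H(t)\le 1+H(1)$ and $\mu<\infty$. Hence $D\le -C_2/2$ near zero, and $\psi>0$.

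**Theorem 2.1:** Assume A1.

(a) If $0<\tau\le\psi$, $\tau<\infty$ and $C_1r(\tau)\ge B(\tau)$, then $B(\tau)\le(1+\theta)B_*$.

(b) $B(\psi)\le(1+\theta)B_*$. For each $\theta$, no smaller factor is valid for all $F$ satisfying A1.

**Theorem 2.2:** Assume A1 and A2.

(a) $t_1>0$, and $h'>0$ on $(0,t_1)$.

(b) If $t_1<\infty$, then $Z(t)\ge Z(t_1)$ for all $t\ge0$.

(c) If $B_*<C_1/\mu$, then $B$ has a unique minimizer $\phi^*$. It equals $\psi$, it is the smallest zero of $D$, and $h'(\phi^*)>0$.

**Corollary 2.1:** The conclusions of Theorem 2.2 hold for every Weibull or gamma law with shape greater than 1, and for every normal law truncated to $(0,\infty)$.

We prove these statements in order.

**Proof of Theorem 2.1:** Put $b=B(\tau)/C_1$ and $x_0=\inf\{x\ge0:r(x)\ge b\}$. Then $x_0\le\tau\le\psi$, so $B(x_0)\ge B(\tau)$. By (2.1),

$$\int_0^\infty[b-r(x)]^+dx=\int_0^{x_0}[b-r(x)]\,dx\le bx_0-H(x_0)\le\theta .$$

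Thus each of the $N(t)+1$ parts used by time $t$ contributes at most $\theta$ to $\int_0^t[b-r(Y_s)]\,ds$. Taking expectations and using (2.1) again,

$$bt-H(t)\le\theta[H(t)+1].$$

Hence $bt\le(1+\theta)[H(t)+\theta]$ for every $t$, which is (a).

If $\psi=\infty$, then $B(\psi)=B_*$. Otherwise there are points $t\downarrow\psi$ with $D(t)>0$, and at these points $C_1r(t)\ge C_1h(t)>B(t)$. So (a) applies with $\tau=\psi$.

For sharpness, let $r=0$ on $[0,1)$ and $r=\lambda>\theta$ on $[1,\infty)$. Then $B(t)=C_2/t$ for $t\le1$ and $D(1+)>0$, so $\psi=1$. Now $B(\psi)/B(\infty)=\theta(1+1/\lambda)$, which tends to $1+\theta$ as $\lambda\downarrow\theta$. ∎

Theorem 2.2 requires three lemmas. Under A2 define $\chi$ on $(r(0),r(\infty))$ by $r'=\chi(r)$. It has two continuous derivatives, with $\chi'(r)=r''/r'$ and $\chi''(r)=\kappa$.

**Lemma 2.1:** Assume A1 and A2. Then $h$ is locally absolutely continuous on $[0,\infty)$ and has two continuous derivatives on $(0,\infty)$. Also $h(0)=r(0)<1/\mu$, and $h'>0$ on some interval $(0,\epsilon)$.

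**Proof:** The equation $h=f+f*h$ shows that $h$ is continuous with $h(0)=r(0)$, and $1=\int rS>r(0)\mu$. Since $f'=S(r'-r^2)$ is integrable near zero, the same equation gives absolute continuity and

$$h'=q+q*h,\qquad q=f'+r(0)f=S\,[\,r'-r\,(r-r(0))\,].$$

If two functions are integrable near zero and have $k$ continuous derivatives on $(0,\infty)$, so does their convolution, as is seen by splitting the integral. Applying this with $k=0$ and then $k=1$ gives the stated smoothness.

It remains to show that $q>0$ near zero. It suffices that $\chi(z)/(z-r(0))\to\infty$ as $z\downarrow r(0)$. Under either part of A2, the function $\chi(z)-(z-r(0))^2$ is convex or concave near $r(0)$. The ratio therefore has a limit in $[0,\infty]$. A finite limit would contradict

$$\int_{r(0)}^{r(t)}\frac{dz}{\chi(z)}=t<\infty .$$ ∎

For $0<u<x$ define

$$Q=\frac{S(x-u)}{S(x)},\qquad v=r(x)-r(x-u),$$

$$\omega=\int_0^1(1-s)\,\chi''\big((1-s)r(x)+s\,r(x-u)\big)\,ds .$$

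By Taylor's formula for $\chi$,

$$\partial_xQ=Qv,\qquad \partial_xv=r'(x)-r'(x-u)=\chi'(r(x))\,v-\omega v^2. \tag{2.2}$$

Differentiating $F=S*h$ and dividing by $S(x)$ gives

$$r(x)-r(0)=\int_0^xQ\,h'(u)\,du. \tag{2.3}$$

In the next two lemmas, $t>0$ is fixed and satisfies $h'>0$ on $(0,t)$. For $x\ge t$ put

$$\Phi(x)=\int_0^tQ\,h'(u)\,du-[r(x)-r(0)]=-\int_t^xQ\,h'(u)\,du. \tag{2.4}$$

The first expression involves $h'$ only where it is known to be positive. The second carries information about $h$ after time $t$. For $x>0$ put

$$J(x)=\frac1{r'(x)}\int_0^{\min(x,t)}Qv\,h'(u)\,du,\qquad M(x)=\int_0^{\min(x,t)}Qv^2(1-\omega)\,h'(u)\,du .$$

Both functions are continuous. Indeed, by (2.2), the only possibly unbounded factors are $h'(u)$ and $r'(x-u)$, and their integrable singularities lie at the distinct points $u=0$ and $u=x$. Again by (2.2),

$$\partial_x\big[Qv/r'(x)\big]=Qv^2(1-\omega)/r'(x).$$

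Hence

$$\Phi'=r'(J-1),\qquad r'J'=M\qquad\text{on }(t,\infty). \tag{2.5}$$

On $(0,t)$ the upper limit of integration also varies. Differentiating (2.3) and the definition of $J$ there gives

$$J=1-\frac{h'}{Sr'},\qquad r'J'=M+\frac{[r-r(0)]\,h'}{S}\qquad\text{on }(0,t). \tag{2.6}$$

The second identity follows in integrated form from Fubini's theorem, and then pointwise by continuity.

**Lemma 2.2:** Assume A1 and A2. If $M(x_1)\ge0$ for some $x_1\ge t$, then $M\ge0$ on $[x_1,\infty)$.

Under A2(a) this is the familiar convexity argument of total positivity (Karlin, 1968), for A2(a) is a differential form of third-order sign regularity of $S(x+y)$. Under A2(b) the integrand of $M$ can change sign. The argument is then similar in spirit to the aggregation of single crossing functions by Quah and Strulovici (2012).

**Proof:** Under A2(a) we have $\omega\le1$, so $M\ge0$ everywhere.

Under A2(b), $\omega$ is nondecreasing in $u$ and nonincreasing in $x$. Fix $x>t$. Let $v_*$ be the supremum of $v$ over those $u\in(0,t]$ for which $\omega<1$, with $v_*=0$ if there are none. Since $v$ increases with $u$,

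$$0\le v_*\le r(x),\qquad (1-\omega)(v_*-v)\ge0\quad\text{for }0<u\le t .$$

Using (2.2) and $\partial_x\omega\le0$,

$$\begin{aligned}\partial_x[Qv^2(1-\omega)]&\ge Qv^2(1-\omega)\,[\,2\chi'(r(x))+v(1-2\omega)\,]\\&=[2\chi'(r(x))-v_*]\,Qv^2(1-\omega)+Qv^2\big[2v(1-\omega)^2+(1-\omega)(v_*-v)\big].\end{aligned}$$

The last bracket is nonnegative. Integrating against $h'(u)\,du$ over $(0,t)$ yields

$$M'(x)\ge[2\chi'(r(x))-v_*]\,M(x).$$

The coefficient is bounded on bounded subsets of $(t,\infty)$. If $M(x_2)<0$ for some $x_2>x_1$, let $x_3$ be the last zero of $M$ in $[x_1,x_2)$. On $(x_3,x_2)$ we have $M'\ge KM$, so $e^{-Kx}M(x)$ is nondecreasing there. This gives $M(x_2)\ge0$, a contradiction. ∎

**Lemma 2.3:** Assume A1 and A2.

(a) $\int_t^\infty S(x)\Phi(x)\,dx=\mu h(t)-1$.

(b) For some $x_*\in[t,\infty]$, $\Phi\le0$ on $[t,x_*)$ and $\Phi\ge0$ on $[x_*,\infty)$.

(c) If $h'(t)=0$, then $\Phi\ge0$ on $[t,\infty)$.

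**Proof:** Let $G(x)=\int_x^\infty S$. By (2.4), integration by parts and (2.1),

$$\int_t^\infty S\Phi=\int_0^tG(t-u)h'(u)\,du+r(0)G(t)-S(t)=\mu h(t)-F(t)-S(t),$$

which is (a).

By (2.6) and continuity, $J(t)\le1$. By (2.5) and Lemma 2.2, $J$ is first nonincreasing and then nondecreasing on $[t,\infty)$, where either phase may be absent. So $\Phi'$ is first nonpositive and then nonnegative. As $\Phi(t)=0$, part (b) follows.

If $h'(t)=0$, then (2.6) shows that $J<1$ on $(0,t)$, that $J(t)=1$, and that $J'(t-)=M(t)/r'(t)$. Thus $M(t)\ge0$. By Lemma 2.2 and (2.5), $J\ge1$ and $\Phi\ge0$ on $[t,\infty)$. ∎

**Proof of Theorem 2.2:** By Lemma 2.1, $t_1>0$ and $h'$ is positive near zero. If $h'$ had a first zero $t\in(0,t_1)$, parts (a) and (c) of Lemma 2.3 would give $h(t)\ge1/\mu$. This is impossible, and (a) is proved.

Suppose $t_1<\infty$ and take $t=t_1$. Then $\int_{t_1}^\infty S\Phi=0$, so Lemma 2.3(b) implies

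$$\Psi(x)=-\int_{t_1}^xS\Phi\ge0\qquad\text{for all }x\ge t_1 .$$

Let $W=Z-Z(t_1)$. Integrating the second expression in (2.4), and then integrating by parts,

$$\Psi(x)=\int_{t_1}^xS(x-u)\,[h(u)-1/\mu]\,du=W(x)-\int_{t_1}^xf(x-u)W(u)\,du .$$

This is a renewal equation for $W$. Its solution is

$$W(x)=\Psi(x)+\int_{t_1}^xh(x-u)\Psi(u)\,du\ge0 .$$

Since $Z$ decreases on $[0,t_1]$, (b) holds.

Now let $B_*<C_1/\mu$. Then $B$ has a minimizer in $(0,\infty)$, and any minimizer $T$ satisfies $D(T)=0$. Thus $h(T)=B_*/C_1<1/\mu$, so $T\ne t_1$. From

$$B(t)-C_1/\mu=C_1[Z(t)+\theta]/t$$

we have $Z(T)+\theta<0$. If $T>t_1$, then (b) gives

$$\frac{Z(t_1)+\theta}{t_1}\le\frac{Z(T)+\theta}{t_1}<\frac{Z(T)+\theta}{T},$$

contrary to the choice of $T$. Hence $T<t_1$. On $(0,t_1)$ we have $D'(t)=C_1th'(t)>0$, and (c) follows. ∎

**Proof of Corollary 2.1:** All the laws listed satisfy A1, and we may take the scale to be 1. For the Weibull law of shape $\beta$,

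$$\kappa(t)=\frac{2-\beta}{\beta(\beta-1)\,t^\beta}.$$

So A2(a) holds for $\beta\ge2$, and A2(b) holds for $1<\beta\le2$.

In general $(\log S^2r')''=r'(\kappa-2)$, so A2(a) says that $S^2r'$ is log-concave. For the remaining laws,

$$S(x)^2r'(x)=\int_x^\infty[f'(x)f(y)-f(x)f'(y)]\,dy .$$

For the truncated normal law the integrand is $(y-x)f(x)f(y)$. For the gamma law of shape $\alpha$ it is a positive multiple of $(y-x)(xy)^{\alpha-2}e^{-x-y}$. These functions are log-concave on $\{0<x<y\}$, the second when $\alpha\ge2$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so A2(a) holds.

For the gamma law with $1<\alpha<2$, the Laplace transform of $h$ is $[(1+s)^\alpha-1]^{-1}$. Its only pole off the cut $(-\infty,-1]$ is $s=0$. Inversion around the cut gives the classical formula

$$h(t)=\frac1\alpha+\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{e^{-(1+z)t}\,z^\alpha}{z^{2\alpha}-2z^\alpha\cos\pi\alpha+1}\,dz. \tag{2.7}$$

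Since $\sin\pi\alpha<0$ and $\mu=\alpha$, we have $h'>0$ and $t_1=\infty$. This is conclusion (a), conclusion (b) is vacuous, and (c) follows as before. ∎

## 3. AN ALGORITHM WITHOUT PRIOR BOUNDS

Let $N_1,N_2,\dots$ be independent renewal processes for $F$. Set $N_n=H=h=0$ on the negative axis. The $n$-th block has length $\phi_n+c_n$, and $N_n$ is observed up to that time. We use the estimator of Crowell and Sen on the original time scale:

$$h_n(t)=\frac{N_n(t+c_n)-N_n(t-c_n)}{2c_n},\qquad D_n(t)=C_1[th_n(t)-N_n(t)]-C_2 .$$

A block also reveals what every shorter block would have cost. The new ingredient is a ceiling that uses this information to detect that the first minimum has been passed. Let $m_n=\lfloor n^{3/4}\rfloor$, $\mathcal I_n=\{n-m_n+1,\dots,n\}$ and $\delta_n=1/\log(n+1)$. Put

$$H_n=\frac1{m_n}\sum_{j\in\mathcal I_n}N_j,\qquad B_n(t)=\frac{C_1H_n(t)+C_2}{t},\qquad \ell_n=\min\Big(\delta_n^{-1},\ \min_{j\in\mathcal I_n}\phi_j\Big),$$

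$$u_n=\inf\{t\le\ell_n:\ B_n(t)>B_n(s)+\delta_n/s\ \text{ for some } 0<s<t\}.$$

The ceiling $u_n$ depends only on observed data. Starting from any constant $\phi_1\ge0$, define

$$\phi_{n+1}=\min\{u_n,\ \max(0,\ \phi_n-a_nX_n)\},\qquad X_n=\frac{D_n(\phi_n)}{1+\phi_n}. \tag{3.1}$$

Two more assumptions are needed.

**A3:** $a_n=An^{-1}$ and $c_n=Cn^{-\gamma}$, with $A,C>0$ and $0<\gamma<1$.

**A4:** $\psi<\infty$, $h$ has two continuous derivatives on $(0,\infty)$, $D<0$ on $(0,\psi)$, and $h'(\psi)>0$.

**Theorem 3.1:** Assume A1 and A3. With probability one, $\phi_n$ converges to a limit $\tau\in(0,\psi]$, and $B(\tau)\le(1+\theta)B_*$. If A4 also holds, then $\tau=\psi$ a.s.

**Theorem 3.2:** Assume A1, A4, and A3 with $\gamma=1/5$. Let $\lambda=AC_1\psi/(1+\psi)$, and suppose $\Gamma=\lambda h'(\psi)>2/5$. Then

$$n^{2/5}(\phi_n-\psi)\xrightarrow{D}N\left(-\frac{\lambda C^2h''(\psi)}{6(\Gamma-2/5)},\ \frac{\lambda^2h(\psi)}{2C(2\Gamma-4/5)}\right).$$

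This is the rate of the basic algorithm of Crowell and Sen.

Let $E_n$ be conditional expectation given $\mathcal F_n=\sigma(N_1,\dots,N_{n-1})$, and let $\xi_n=X_n-E_nX_n$. The joint intensity of renewals at $s_1<\dots<s_k$ is $h(s_1)h(s_2-s_1)\cdots h(s_k-s_{k-1})$. So the $k$-th factorial moment of the number of renewals in an interval of length $l$ is at most $(\|h\|l)^k$. It follows that

$$E_n|X_n|^k\le Kc_n^{1-k},\qquad k=1,2,4. \tag{3.2}$$

Because $h$ is bounded, we also have, uniformly in $\phi_n\ge0$,

$$(1+\phi_n)E_nX_n=\frac1{2c_n}\int_{\phi_n-c_n}^{\phi_n+c_n}D(s)\,ds+O(c_n). \tag{3.3}$$

**Lemma 3.1:** Assume A1 and A3. The following hold a.s.

(a) $\eta_n=\sup_{k\ge j\ge n}\left|\sum_{i=j}^ka_i\xi_i\right|=o(\delta_n)$, and $a_nX_n\to0$.

(b) For all large $n$, $|H_n-H|\le\delta_n/(4C_1)$ on $[0,\delta_n^{-1}]$.

(c) $\max_{j\in\mathcal I_n}(\phi_{n+1}-\phi_j)^+\to0$.

**Proof:** By (3.2), $\sum a_n\xi_n/\delta_n$ is a martingale bounded in $L^2$, so it converges. Summation by parts gives $\eta_n=o(\delta_n)$. Since $|E_nX_n|\le K$, also $a_nX_n\to0$.

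For (b), cover $[0,\delta_n^{-1}]$ by a grid of spacing $\delta_n/(8C_1\|h\|)$. At each of its $O(\delta_n^{-2})$ points, $E(H_n-H)^4\le K\delta_n^{-4}m_n^{-2}$. The probability of an error exceeding $\delta_n/(8C_1)$ somewhere on the grid is therefore $O(\delta_n^{-10}n^{-3/2})$. The Borel–Cantelli lemma and the monotonicity of $H_n$ and $H$ give (b).

For (c), note that $\phi_{j+1}\le\phi_j+a_jR_j$, where

$$R_j=\frac{C_1N_j(\phi_j)+C_2}{1+\phi_j}\ge0,\qquad E_jR_j^2\le K .$$

The series $\sum a_j(R_j-E_jR_j)$ converges, and $\sum_{j\in\mathcal I_n}a_j\to0$. Thus $\sum_{j\in\mathcal I_n}a_jR_j\to0$. ∎

**Lemma 3.2:** Assume A1 and A3. There is a constant $k_0>0$ such that, a.s., $u_n\ge\psi+k_0\delta_n$ for all large $n$. Also $\limsup\phi_n\le\psi$ a.s.

**Proof:** By Lemma 3.1(b), for large $n$ and $0<s<t\le\ell_n$,

$$\big|\,[B_n(t)-B_n(s)]-[B(t)-B(s)]\,\big|\le\delta_n/(2s). \tag{3.4}$$

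Any pair $s<t$ satisfying the inequality that defines $u_n$ thus has $B(t)-B(s)>\delta_n/(2s)$. This forces $t>\psi$. In particular $u_n=\infty$ if $\psi=\infty$, and there is then nothing more to prove.

Let $\psi<\infty$. The function $B$ is nonincreasing up to $\psi$ and Lipschitz on $[\psi,\psi+1]$. So if $t\le\psi+1$, such a pair satisfies

$$\frac{\delta_n}{2(\psi+1)}<B(t)-B(s)\le K(t-\psi).$$

This proves the first claim.

Given $\epsilon>0$, fix $s<t<\psi+\epsilon$ with $B(s)<B(t)$. Suppose $n$ is large and $\phi_{n+1}>\psi+2\epsilon$. By Lemma 3.1(c), $\ell_n>\psi+\epsilon$. By (3.4), $u_n\le t$. This contradicts $\phi_{n+1}\le u_n$. ∎

**Proof of Theorem 3.1:** Work on the event where both lemmas hold. Let $0<\alpha<\beta<\psi$. Suppose that $p<q$, that $\phi_p>\beta$ and $\phi_q<\alpha$, and that $\phi_j\in[\alpha,\beta]$ for $p<j<q$.

If $p$ is large, then for $p\le j<q$ we have $\phi_{j+1}<u_j$, and hence $\phi_{j+1}\ge\phi_j-a_jX_j$. Since $D\le0$ almost everywhere below $\psi$, (3.3) gives $E_jX_j\le Kc_j$ for $p<j<q$. Therefore

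$$\beta-\alpha\le|a_pX_p|+\eta_p+K\sum_{j>p}a_jc_j .$$

The right side tends to zero, so $[\alpha,\beta]$ is crossed downward only finitely often. Together with $\limsup\phi_n\le\psi$, this shows that $\phi_n$ has a limit $\tau\in[0,\psi]$.

If $\tau=\infty$, then $\psi=\infty$ and $B(\tau)=B_*$. Let $\tau<\infty$. We claim that $D$ is not bounded above by a negative constant on any neighborhood of $\tau$. For $\tau=\psi$ this follows from the definition of $\psi$. For $\tau<\psi$ the ceiling is eventually inactive, so such a bound, together with (3.3) and $\sum a_n=\infty$, would force $\phi_n\to\infty$.

Consequently $\tau>0$, and there are points $s_k\to\tau$ with $\liminf D(s_k)\ge0$. By (2.1), $D(s)\le s[C_1r(s)-B(s)]$. As $r$ is nondecreasing and right continuous, $C_1r(\tau)\ge B(\tau)$. Theorem 2.1(a) now gives the bound on $B(\tau)$. Under A4, continuity gives $D(\tau)\ge0$, so $\tau=\psi$. ∎

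For asymptotic normality we follow Crowell and Sen in using a theorem of Fabian (1968). The case needed is the following.

**Theorem (Fabian):** Let $\beta>0$, and suppose

$$U_{n+1}=(1-\Gamma_n/n)U_n+n^{-(1+\beta)/2}V_n+n^{-1-\beta/2}T_n,$$

where $\Gamma_n$ and $V_{n-1}$ are $\mathcal F_n$-measurable and $E_nV_n=0$. Suppose that a.s. $\Gamma_n\to\Gamma>\beta/2$, $T_n\to T$ and $K\ge E_nV_n^2\to\Sigma$, the limits being constants. Suppose also that $E\{V_n^2I[V_n^2\ge\epsilon n]\}\to0$ for each $\epsilon>0$. Then

$$n^{\beta/2}U_n\xrightarrow{D}N\big(T/(\Gamma-\beta/2),\ \Sigma/(2\Gamma-\beta)\big).$$

**Proof of Theorem 3.2:** Let $U_n=\phi_n-\psi$, so that $U_n\to0$ a.s. We first show that both truncations in (3.1) are eventually inactive. For the truncation at zero this follows from $a_nX_n\to0$.

Since $D(\psi)=0$ and $D'(\psi)>0$, (3.3) provides $k_1>0$ such that

$$E_jX_j\ge k_1U_j-Kc_j\qquad\text{whenever }j\text{ is large and }U_j>0 .$$

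Let $\epsilon=k_0/2$ and $n_0=\lceil\sqrt n\,\rceil$. If $U_j>\epsilon\delta_n$ for all $n_0\le j\le n$, then

$$U_n\le U_{n_0}-k_1\epsilon\delta_n\sum_{n_0\le j<n}a_j+o(1).$$

The right side tends to $-k_1\epsilon A/2$, so this is impossible for large $n$. Thus there is a last $p\in[n_0,n]$ with $U_p\le\epsilon\delta_n$. Summing from $p$ gives

$$U_n-a_nX_n\le\epsilon\delta_n+Ka_{n_0}+\eta_{n_0}+K\sum_{j\ge n_0}a_jc_j=\epsilon\delta_n+o(\delta_n).$$

By Lemma 3.2, the ceiling is inactive for all large $n$.

Now take $\beta=4/5$, and set

$$V_n=-An^{-1/10}\xi_n,\qquad \Gamma_n=\frac{A\,D(\phi_n)}{(1+\phi_n)U_n},$$

with $\Gamma_n=\Gamma$ if $U_n=0$. Then $\Gamma_n\to\Gamma$. Define $T_n$ so that Fabian's recursion holds. For all large $n$,

$$T_n=-\frac{AC_1\phi_n}{1+\phi_n}\,n^{2/5}\,[E_nh_n(\phi_n)-h(\phi_n)]\longrightarrow-\frac{\lambda C^2h''(\psi)}6 .$$

The factorial moment bound gives $c_nE_nh_n(\phi_n)^2\to h(\psi)/2$. The remaining terms of $\xi_n$ have bounded conditional second moments, so $E_nV_n^2\to\lambda^2h(\psi)/(2C)$. Finally, (3.2) gives $E_nV_n^2\le K$ and $n^{-1}EV_n^4\le K/(nc_n)\to0$. All of Fabian's conditions hold. ∎

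**Corollary 3.1:** Let $F$ satisfy A1 and A2, or let it be one of the laws in Corollary 2.1. Assume A3 and $B_*<C_1/\mu$. Then $\phi_n\to\phi^*$ a.s. from every starting value. If $\gamma=1/5$ and $\Gamma>2/5$, the limit law of Theorem 3.2 holds with $\psi=\phi^*$.

**Proof:** A4 follows from Theorem 2.2(c) and Corollary 2.1, with the smoothness of $h$ supplied by Lemma 2.1 or (2.7). ∎

## 4. A LOWER BOUND FOR CONVERGENT PROCEDURES

It remains to ask whether another algorithm could settle on the optimum under A1 alone. By a *procedure* we mean any rule that chooses each finite block length from the failure times in earlier blocks, possibly with independent randomization. Put

$$\rho=1+\theta(1-\theta)^2/30 .$$

**Theorem 4.1:** For each $\theta\in(0,1)$ there are distributions $F_0$ and $F_1$, each satisfying A1 and $B_*<C_1/\mu$, with the following property. Take any procedure whose block lengths converge a.s. in $[0,\infty]$ under $F_0$. Then, under at least one of $F_0$ and $F_1$, the block lengths converge with positive probability to a limit $\tau$ with $B(\tau)\ge\rho B_*$.

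Thus the best almost sure guarantee for convergent block lengths under A1 lies between $\rho$ and $1+\theta$. The excesses over 1 have the same order as $\theta\to0$; we have not determined the exact constant. The theorem concerns the lengths actually used, so it does not apply to a scheme that keeps inserting long trial blocks.

**Proof:** Take $C_1=1$. Let

$$\epsilon=\theta(1-\theta)/3\le1/12,\qquad\lambda=\theta e^\epsilon,\qquad\delta=\epsilon/\lambda\le(1-\theta)/3 .$$

Put $L_0=1+\delta$ and $L_1=1+3\delta<2$. Give $F_i$ failure rate $0$ on $[0,1)$, $\lambda$ on $[1,L_i)$, and $\Lambda>\lambda$ on $[L_i,\infty)$. In this proof the subscript $i$ marks quantities belonging to $F_i$. Take $\Lambda$ large enough that $\mu_i<L_i$ for both $i$.

At most one failure occurs before time 2. So $B_i(t)=\theta/t$ for $t\le1$, and

$$B_i(1+s)=\theta+\frac{g(s)}{1+s},\qquad g(s)=1-e^{-\lambda s}-\theta s,\qquad 0\le s\le L_i-1 .$$

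The function $g$ is concave with $g(0)=0$, and

$$g(\delta)=1-(1+\epsilon)e^{-\epsilon}\ge\tfrac12\epsilon^2e^{-\epsilon},$$

$$g(3\delta)=1-e^{-3\epsilon}-3\epsilon e^{-\epsilon}\le-\tfrac32\epsilon^2+\tfrac92\epsilon^3\le-\epsilon^2 .$$

Hence $B_1\ge\theta$ on $[0,L_0]$, while $B_1(L_1)\le\theta-\epsilon^2/2\le\theta/\rho$. It follows that

$$B_1(t)\ge\rho\inf B_1\qquad\text{for }t\le L_0. \tag{4.1}$$

Also $L_1B_1(L_1)\le\theta+3\epsilon<1$, so $\inf B_1<1/L_1<1/\mu_1$.

Next,

$$B_0(L_0)\ge\theta\big[1+\theta(1-\theta)^2e^{-\epsilon}/24\big]>\rho\theta .$$

Since $H_0$ is nondecreasing, there is $\nu>0$, independent of $\Lambda$, such that $B_0\ge\rho\theta$ on $[L_0,L_0+\nu]$. Let $p=F_0(L_0+\nu)$. For $t\ge L_0+\nu$, the elementary bound $H_0(t)\ge t/\mu_0-1$ gives $H_0(t)\ge\max(p,\ t/L_0-1)$. Therefore

$$B_0(t)\ge\frac{p+\theta}{(1+p)L_0}\longrightarrow\frac{1+\theta}{2L_0}\qquad\text{as }\Lambda\to\infty .$$

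The limit exceeds $\rho\theta$, because

$$\rho L_0\le\Big(1+\frac{1-\theta}{120}\Big)\Big(1+\frac{1-\theta}3\Big)<1+\frac{1-\theta}2<\frac{1+\theta}{2\theta}.$$

As $B_0(1)=\theta$, we may fix $\Lambda$ so large that

$$B_0(t)\ge\rho\inf B_0\qquad\text{for }L_0\le t\le\infty. \tag{4.2}$$

In particular $\inf B_0<1/\mu_0$.

Now consider the procedure. If $P_0\{\tau\ge L_0\}>0$, the conclusion follows from (4.2). Otherwise, for some $m$, the following event $\mathcal E$ has positive $P_0$-probability: the block lengths converge, and every block after the $m$-th is shorter than $L_0$.

The two lifetime laws agree on $[0,L_0]$. So the conditional probability of $\mathcal E$, given the history through block $m$, is the same function of that history under both. The two densities are positive on the same set and both survival functions are everywhere positive, so the two laws of that history are mutually absolutely continuous. Thus $P_1(\mathcal E)>0$. On $\mathcal E$ the limit is at most $L_0$, and (4.1) completes the proof. ∎

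## REFERENCES

Aven, T. and Dekker, R. (1997). A useful framework for optimal replacement models. *Reliability Engineering and System Safety* 58, 61–67.

Barlow, R. E. and Proschan, F. (1965). *Mathematical Theory of Reliability*. Wiley, New York.

Berg, M. (1980). A marginal cost analysis for preventive replacement policies. *European J. Oper. Res.* 4, 136–142.

Crowell, J. I. and Sen, P. K. Estimation of optimal block replacement policies. Report, University of North Carolina, Chapel Hill.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1327–1332.

Frees, E. W. (1983). On construction of sequential age replacement policies via stochastic approximation. Institute of Statistics Mimeo Series #1525, University of North Carolina.

Frenk, J. B. G., Dekker, R. and Kleijn, M. J. (1997). On the marginal cost approach in maintenance. *J. Optim. Theory Appl.* 94, 771–781.

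Ganesaraman, A. and Kulkarni, V. (2026). Data driven block replacement scheduling. arXiv:2607.15229.

Hanscom, M. A. and Cléroux, R. (1975). The block replacement problem. *J. Statist. Comput. Simul.* 3, 233–248.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press, Stanford.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Quah, J. K.-H. and Strulovici, B. (2012). Aggregating the single crossing property. *Econometrica* 80, 2333–2348.
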